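# Link Selection for Conservative Sparsification Is NP-Hard to Approximate Within $n^{1-\delta}$

Claude

*Autonomous unpublished manuscript*

***Abstract*— Conservative Sparsification (CS) finds the consistent information matrix of least Kullback-Leibler Divergence (KLD) on a given set of links. This paper studies how well those links can be chosen. For $n$ states and any $\delta>0$, it is NP-hard to tell whether $n$ links allow a KLD of at most $n^{\delta}$, or whether any fixed multiple of $n$ links forces a KLD of order $n$. This holds even for matrices within $\delta$ of the identity. A gap of $n^{1-\delta}$ also holds for planar linear Simultaneous Localisation and Mapping (SLAM). The obstacle is consistency. For linear SLAM with bounded noise anisotropy and a budget of at least $n$ links, we give a randomised polynomial-time algorithm whose output may be overconfident but is within $1+\varepsilon$ of the best consistent KLD. For fixed $\varepsilon$, it exceeds the budget by a factor polylogarithmic in $n$ and the condition number. Scaling its output gives a consistent estimate within a factor $O(n)$.**

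## I. Introduction

A Gaussian estimate of $n$ scalar states can be stored as a mean and an information matrix $\mathbf Y=\boldsymbol\Sigma^{-1}$. Each non-zero pair of off-diagonal entries is a *link* of the graphical model. Storage and inference benefit when links are few, but in SLAM the marginalisation of old poses keeps creating them.

Vial, Durrant-Whyte and Bailey [1] introduced CS to remove links without becoming overconfident. Once the surviving links are fixed, CS is a convex program. They chose the links heuristically and left a principled theory of link selection as future work.

This paper gives the worst-case answer to that problem. Unless P = NP, no polynomial-time rule comes within a factor $n^{1-\delta}$ of the best KLD, even if it may keep any constant multiple of the link budget. The difficulty appears for nearly diagonal matrices, and for planar SLAM with bounded noise anisotropy.

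We also show where the difficulty comes from. For linear SLAM with bounded anisotropy, a near-optimal KLD can be reached with polylogarithmically more links if the output is allowed to be overconfident. The algorithm rests on a sparse frame which we construct for every electrical network.

Section II reviews the background. Section III states the problem and describes the reduction and the algorithm. Section IV compares the guarantees. The theorems are stated and proved in the Appendix.

## II. Background and Related Work

This section describes the estimation problem and earlier work on choosing links.

### A. Linear SLAM

Poses and landmarks are points of $\mathbb R^d$, and the origin is a known anchor. Each measurement is the difference of two points plus independent Gaussian noise. The problem has *anisotropy at most $\kappa$* if every noise covariance has condition number at most $\kappa$. The matrix $\mathbf Y$ is the information matrix left after some points are marginalised.

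Let $e_1,\dots,e_n$ be the coordinate vectors and put $e_0=0$. A *grounded Laplacian* is a positive definite matrix
$$\mathbf L=\sum_{0\le x<y\le n}c_{xy}(e_x-e_y)(e_x-e_y)^T,\qquad c_{xy}\ge0 .$$
We call $\mathbf L$ a *$\kappa$-reference* for $\mathbf Y$ if $\mathbf L\preceq\mathbf Y\preceq\kappa\mathbf L$.

Every SLAM problem of anisotropy at most $\kappa$ has one. Replace each measurement's information matrix $\mathbf W$ by $\lambda_{\min}(\mathbf W)\mathbf I$ and marginalise. Schur complements preserve both the semidefinite order and the class of grounded Laplacians.

### B. Consistent Estimation and Covariance Selection

An approximation $\mathbf X\succ0$ with the same mean is *consistent* if $\mathbf X\preceq\mathbf Y$. CS minimises the KLD over consistent matrices with given links. Dropping consistency gives Covariance Selection [2], whose optimum is characterised by $\boldsymbol\Sigma-\mathbf X^{-1}$ vanishing on the diagonal and on those links. Both problems are convex. In upper bounds we count one such solve as a polynomial-time step and ignore its numerical error.

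### C. Choosing Links

Rules used in SLAM include deleting weak links [3], reweighting a Chow-Liu tree [4], $\ell_1$ regularisation [5] and greedy choice of factors [6]. We know of no guarantee for them relative to the best consistent pattern.

For a grounded Laplacian, spectral sparsification [7] gives a KLD of $O(n^2/m)$ with $m$ links, once $m$ is a large enough multiple of $n$. See [8] for its use with Gaussian models. This bound does not adapt to the optimum of the given matrix.

Greedy covariance selection has been analysed under restricted eigenvalue conditions [9]. Exactly sparse attractive models can be learned without such conditions [10]. Sparse preconditioners, which are related to our frame, are known for low treewidth [11].

Selecting a model of bounded treewidth is NP-hard [12]. Sparse regression is hard to approximate even with extra variables and extra error [13], [14]. There the hardness lies in the design matrix. In our first family the KLD is within a constant of the plain squared Frobenius distance, and the hardness is carried by the consistency constraint.

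### D. Methods Used in This Paper

The passage from exact covers to linear systems, and gap amplification by products, follow [13], [14]. The first stage of the frame combines exponential shifts [15] with the multiscale routing idea of [16]. Its second stage uses a random removal order as in [17], and a form of the resistance curvature of [18]. The greedy analysis follows [19].

## III. Link Selection

### A. Problem Statement

If $x_1,\dots,x_n$ are the eigenvalues of $\boldsymbol\Sigma\mathbf X$, the KLD is
$$\mathcal D(\mathbf X)=\tfrac12\big(\operatorname{tr}(\boldsymbol\Sigma\mathbf X)-n-\log\det(\boldsymbol\Sigma\mathbf X)\big)=\tfrac12\sum_i(x_i-1-\log x_i).\tag{1}$$
Link selection asks for
$$\mathrm{OPT}(m)=\min\{\mathcal D(\mathbf X):\ 0\prec\mathbf X\preceq\mathbf Y,\ \mathbf X\text{ has at most }m\text{ links}\}.\tag{2}$$
Rescaling individual states does not change this problem.

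The formulation in [1] also forbids *fill-in*, that is, links absent from $\mathbf Y$. Our hardness result holds with or without that restriction. Our algorithm may use fill-in, which is immaterial when $\mathbf Y$ is dense.

### B. Problem Reduction

We encode the search for a $0/1$ vector with $T$ ones in an affine space $\mathcal A\subseteq\mathbb R^p$. Let $y\in\mathcal A$ be a known point. Let $\mathbf P$ be the orthogonal projection onto the direction space $U$ of $\mathcal A$.

The states are $k=\lceil p/T\rceil$ *hubs*, and $q$ *leaves* for each of the $p$ coordinates. Put $h=\mathbf 1_k/\sqrt k$, and let $\mathbf J$ be the isometry $x\mapsto x\otimes\mathbf 1_q/\sqrt q$. For $0<\rho\le1/10$, set
$$\mathbf Y=\mathbf I+\rho\begin{bmatrix}hh^T& h(\mathbf Jy)^T/(2\sqrt T)\\ (\mathbf Jy)h^T/(2\sqrt T)&\mathbf J\mathbf P\mathbf J^T\end{bmatrix}.\tag{3}$$
Add isolated states of unit information to make $n=2pq$.

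The dense leaf block $\rho\mathbf J\mathbf P\mathbf J^T$ has low rank, so discarding it is cheap. Discarding it also provides enough slack to move the hub rows from $y$ to a sparse point of $\mathcal A$. A move outside $U$ receives no such slack. It must be paid for by inflating the variances of many leaves.

### C. Selection Algorithm

Given a reference $\mathbf L$, Theorem 2 supplies matrices $\boldsymbol\Theta,\boldsymbol\Psi$ with $\boldsymbol\Theta\boldsymbol\Psi^T=\mathbf I$. Each column $\theta_a$ of $\boldsymbol\Theta$ has at most two non-zeros, and each row of $\boldsymbol\Psi$ has at most $K$. For a budget $m\ge n$, put $M=3K^2m$.

1. Let $\Omega$ index the $2M$ entries of $\boldsymbol\Psi^T\mathbf Y\boldsymbol\Psi$ of largest magnitude, or all entries if there are fewer. Keep the links of $\theta_a\theta_b^T$ for $(a,b)\in\Omega$.
2. Solve covariance selection on the kept links, obtaining $\mathbf X$.
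3. Among the vectors $z=(\theta_a\pm\theta_b)/2$, find the one for which an update $\mathbf X+\beta zz^T$, $\beta\in\mathbb R$, lowers $\mathcal D$ most. Add its links, of which there are at most six, and return to step 2.

The algorithm stops when no update helps, or after the number of steps fixed in the proof of Theorem 3.

## IV. Results

In the table, $g\ge1$ and $\delta>0$ are arbitrary constants, and $c>0$ depends on them. We write $\ell=\log(2n\chi)$, where $\chi$ is the condition number of the reference.

| Matrices | Output | Links allowed | KLD |
|---|---|---|---|
| $\lVert\mathbf Y-\mathbf I\rVert\le\delta$ | consistent | $gn$ | NP-hard to get below $cn$ when $\mathrm{OPT}(n)\le n^\delta$ |
| planar SLAM, anisotropy at most 34 | consistent | $gn$ | NP-hard to get below $n^{1-\delta}$ when $\mathrm{OPT}(n)\le1$ |
| given $\kappa$-reference, $m\ge n$ | consistent | $\ell^{O(1)}\kappa^2m$ | at most $2(n+1)\mathrm{OPT}(m)$ |
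| given $\kappa$-reference, $m\ge n$ | possibly overconfident | $\ell^{O(1)}\kappa^2m/\varepsilon$ | at most $(1+\varepsilon)\mathrm{OPT}(m)$ |

The first row is optimal up to the value of $c$. For $\delta\le1/2$, the matrix $(1-\delta)\mathbf I$ is consistent, has no links and has KLD $O(n)$.

The hard SLAM instances have $\ell=O(\log n)$, so the last two rows apply to them. Under quasi-polynomial reductions, the second row remains hard when the link allowance grows by $2^{(\log n)^{1-\delta}}$, which exceeds every power of $\log n$.

Assume that NP has no randomised quasi-polynomial algorithms. Consider SLAM with anisotropy at most 34, polynomial condition number and a sufficiently large polylogarithmic link allowance. The best achievable ratio is then $n^{1-o(1)}$ for consistent outputs, and at most $1+\varepsilon$ for unrestricted outputs.

## V. Conclusion

CS is tractable once its links are given, but choosing them is NP-hard to approximate within $n^{1-\delta}$. Rules with much stronger guarantees must restrict the matrices further, change the loss, or relax consistency.

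These are worst-case results and do not describe typical maps. Our hard SLAM instances use anisotropic noise, and the isotropic case remains open. The power of $\ell$ in the algorithm is large (42 in the proof given), so it establishes tractability and is not yet a practical filter.

## Appendix

We write $|\cdot|$ for the Euclidean norm of a vector, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The reduction starts from the following result of Petrank [20].

*Gap matching:* There are constants $b\ge3$ and $0<\gamma<1$ with the following property. An instance consists of $3t$ elements and $p_0$ triples, with each element in at most $b$ triples. It is NP-hard to distinguish instances having $t$ disjoint triples (YES) from instances having at most $(1-\gamma)t$ disjoint triples (NO).

**Theorem 1:** Fix $0<\delta<1$ and $g\ge1$.

(a) There is $c>0$ such that it is NP-hard to distinguish $\mathrm{OPT}(n)\le n^\delta$ from $\mathrm{OPT}(gn)\ge cn$, for rational $\mathbf Y$ with $\|\mathbf Y-\mathbf I\|\le\delta$.

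(b) For landmark information matrices of planar linear SLAM with anisotropy at most 34 and condition number $O(n)$, it is NP-hard to distinguish $\mathrm{OPT}(n)\le1$ from $\mathrm{OPT}(gn)\ge n^{1-\delta}$. Under deterministic quasi-polynomial reductions this remains hard with $g=2^{(\log n)^{1-\delta}}$.

In each case the small KLD is attained without fill-in, while the lower bound allows fill-in.

*Proof Outline:* We build $\mathcal A$ from a matching instance. For a NO instance, each small set of coordinates has a linear certificate that it supports no point of $\mathcal A$. The certificate becomes a test vector for the consistency constraint. Finally we realise Eqn. 3 by SLAM measurements.

*Proof:* We may assume that $t$ is large and $t\le p_0\le bt$. Put $\alpha=\gamma/4$. For an integer $s$, let
$$T=t^s,\qquad p=p_0^s,\qquad \Gamma=(b/\alpha)^s .$$
Then $T\le p\le\Gamma T$, $\Gamma\le p$ and $p\le kT\le2p$.

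Let $\mathbf B$ be the element-triple incidence matrix, and define
$$\mathcal C=\{x\in\mathbb R^{p_0}:\mathbf Bx=(\mathbf 1^Tx/t)\mathbf 1\},\qquad \mathcal A=\{x\in\mathcal C^{\otimes s}:\mathbf 1^Tx=T\}.$$
For a YES instance, the $s$th tensor power of a perfect matching is a $0/1$ point of $\mathcal A$ with $T$ ones. We may therefore reject the instance if $\mathcal A$ is empty or if its least-norm point $y_0$ has $|y_0|^2>T$.

Obtain $y$ by adding to $y_0$ small non-zero multiples of the vectors in a basis of $U$, never cancelling a non-zero entry, with $|y-y_0|\le\sqrt T$. Then $|y|\le2\sqrt T$, and $y_i=0$ only if all of $\mathcal A$ vanishes at $i$.

*Constructing certificates:* Consider a NO instance. Suppose that $a$ triples leave $u$ elements uncovered. List these triples in any order. At most $3a-(3t-u)$ of them meet an earlier one, so at least $3t-2a-u$ are disjoint. Hence $a\le(1+\alpha)t$ implies $u\ge2\alpha t$.

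We claim that for every coordinate set $S$ with $|S|<(1+\alpha)^sT$, there is a vector $v$ with
$$v|_S=0,\qquad\|v\|_\infty\le\Gamma/T,\qquad v^Tx=\mathbf 1^Tx/T\ \text{ for all }x\in\mathcal C^{\otimes s}.\tag{4}$$
For $s=0$, the set $S$ is empty and $v=1$ works.

For $s\ge1$, call a triple $i$ *heavy* if at least $((1+\alpha)t)^{s-1}$ members of $S$ have first index $i$. Fewer than $(1+\alpha)t$ triples are heavy. Let $\nu$ be the uniform distribution on the elements that they leave uncovered, and put $w=\mathbf B^T\nu$. Then $w_i=0$ for heavy $i$, and $0\le w_i\le3/(2\alpha t)$ for all $i$.

Set $v(i,\cdot)=0$ for heavy $i$. Otherwise set $v(i,\cdot)=w_iv^{(i)}$, where $v^{(i)}$ is the inductive certificate for the $i$th slice of $S$. If $x\in\mathcal C^{\otimes s}$, each slice of $x$ lies in $\mathcal C^{\otimes(s-1)}$, and the vector $\tilde x$ of slice sums lies in $\mathcal C$. Thus
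$$v^Tx=\nu^T\mathbf B\tilde x/t^{s-1}=\mathbf 1^Tx/T,$$
which proves the claim. In particular $\mathbf Pv=0$ and $v^Ty=1$.

*Comparing the KLD with a norm:* The matrix in Eqn. 3 satisfies
$$\|\mathbf Y-\mathbf I\|\le2\rho,\qquad\|\mathbf Y-\mathbf I\|_F^2\le\rho^2(p+3)\le4\rho^2p.\tag{5}$$
So its eigenvalues lie in $[0.8,1.2]$. Let $\mathbf X$ be consistent and $\boldsymbol\Delta=\mathbf Y-\mathbf X$. The function $-d-\log(1-d)$ is at least $d^2/2$ on $[0,1)$ and at most $d^2$ on $[0,1/4]$. Applying this to the eigenvalues of $\boldsymbol\Sigma\boldsymbol\Delta$ gives
$$\mathcal D(\mathbf X)\ge\|\boldsymbol\Delta\|_F^2/6,\qquad\text{and}\qquad\mathcal D(\mathbf X)\le\|\boldsymbol\Delta\|_F^2\ \text{ if }\|\boldsymbol\Delta\|\le0.2.\tag{6}$$

*Show that YES instances have small KLD:* Let $x\in\mathcal A$ be a $0/1$ vector with $T$ ones. Define $\mathbf X^*$ by Eqn. 3, with $y$ replaced by $x$ and with the blocks $hh^T$ and $\mathbf J\mathbf P\mathbf J^T$ replaced by zero. It is positive definite and has $kTq\le n$ links. All are links of $\mathbf Y$, by the choice of $y$.

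The difference $\mathbf Y-\mathbf X^*$ is $\rho$ times the block matrix of Eqn. 3 with $u=y-x$ in place of $y$. Here $u\in U$ and
$$|u|\le|y-y_0|+|y_0-x|\le2\sqrt T.$$
Hence $uu^T/(4T)\preceq\mathbf P$, and the difference is positive semidefinite. It also obeys the two bounds of Eqn. 5. By Eqn. 6,
$$\mathrm{OPT}(n)\le4\rho^2p.\tag{7}$$

*Show that NO instances have large KLD:* Assume that
$$(1+\alpha)^s\ge4g,\qquad\sqrt q\ge300\,\Gamma^4\sqrt g/\rho.\tag{8}$$
Let $\mathbf X$ be consistent with at most $gn=2gpq$ links. Some hub $j$ is linked to at most $2gpq/k\le2gTq$ leaves. Let $S$ contain the coordinates with more than $q/2$ leaves linked to $j$. Then $|S|<4gT$, so Eqn. 4 provides a certificate $v$.

For $i\notin S$, let $A_i$ be the set of leaves of coordinate $i$ that are not linked to $j$. Define
$$z=\sum_{i\notin S}\frac{\sqrt q\,v_i}{|A_i|}\mathbf 1_{A_i}.$$
Then $\mathbf J^Tz=v$ and
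$$\|z\|_\infty\le\frac{2\Gamma}{T\sqrt q}\le\frac{2\Gamma^2}{p\sqrt q}.$$
Row $j$ of $\mathbf X$ vanishes on the support of $z$, so
$$e_j^T\boldsymbol\Delta z=e_j^T\mathbf Yz=\frac{\rho}{2\sqrt{kT}}.$$
Since $\mathbf X\succ0$, we have $\boldsymbol\Delta_{jj}<\mathbf Y_{jj}\le2$. The Cauchy-Schwarz inequality for $\boldsymbol\Delta\succeq0$ now gives
$$z^T\boldsymbol\Delta z\ge\frac{\rho^2}{8kT}\ge\frac{\rho^2}{16p}.$$

Let $\mathbf N$ be the leaf block of $\mathbf I-\mathbf X$. It has at most $5gpq$ non-zero entries. The leaf block of $\boldsymbol\Delta$ is $\mathbf N+\rho\mathbf J\mathbf P\mathbf J^T$, and $\mathbf Pv=0$. Therefore
$$\frac{\rho^2}{16p}\le z^T\mathbf Nz\le\frac{4\Gamma^4}{p^2q}\sqrt{5gpq}\,\|\mathbf N\|_F .$$
This yields $\|\mathbf N\|_F\ge\rho^2\sqrt{pq}/(150\,\Gamma^4\sqrt g)$. By Eqn. 8, $\|\rho\mathbf J\mathbf P\mathbf J^T\|_F\le\rho\sqrt p$ is at most half of this lower bound. Consequently
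$$\|\boldsymbol\Delta\|_F^2\ge\frac{\rho^4pq}{9\cdot10^4\,\Gamma^8g},\qquad\mathrm{OPT}(gn)\ge\frac{\rho^4n}{2\cdot10^6\,\Gamma^8g}.\tag{9}$$

*Show part (a):* Fix a rational $\rho\le\min\{\delta/2,1/10\}$ and a constant $s$ with $(1+\alpha)^s\ge4g$. Take the least $q\ge p^{30/\delta}$ for which $q/(kT)$ is a perfect square. The matrix $\mathbf Y$ is then rational and computable in polynomial time, and Eqn. 8 holds for large $t$. Since $\Gamma$ is constant, Eqns. 7 and 9 prove (a).

*Realising the matrix in SLAM:* Now take $\rho=1/(50p)$. Let $\mathbf A$ contain the absolute values of the off-diagonal entries of $\mathbf Y$. By Eqn. 5, $\|20\mathbf A\|\le0.8$. So $\xi=(\mathbf I-20\mathbf A)^{-1}\mathbf 1$ satisfies $1\le\xi_i\le5\sqrt n$ and $20\mathbf A\xi<\xi$ entrywise.

Since $\mathbf Y_{ii}\ge1$, the matrix $\mathbf Y'=\operatorname{diag}(\xi)\mathbf Y\operatorname{diag}(\xi)$ has condition number $O(n)$ and satisfies
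$$\mathbf Y'_{ii}>20\sum_{j\ne i}|\mathbf Y'_{ij}|.\tag{10}$$

We realise $\mathbf Y'\otimes\mathbf I_2$ with $n$ planar landmarks. In one *trip*, the robot leaves the anchor, observes landmarks $i$ and $j$ from a single pose, and returns to the anchor. Let the observations have information $\mathbf F$ and $\mathbf G$, and let each odometry step have information $\mathbf H/2$. Put $\mathbf Z=(\mathbf F+\mathbf G+\mathbf H)^{-1}$. Marginalising the pose contributes the diagonal blocks $\mathbf F-\mathbf F\mathbf Z\mathbf F$ and $\mathbf G-\mathbf G\mathbf Z\mathbf G$, and the off-diagonal block $-\mathbf F\mathbf Z\mathbf G$.

The choice $\mathbf F=\mathbf G=\mathbf H=\mathbf I$ gives an off-diagonal block $-\frac13\mathbf I$ and diagonal blocks $\frac23\mathbf I$. For the opposite sign, take
$$\mathbf F=\begin{bmatrix}1&2\\2&5\end{bmatrix},\qquad\mathbf G=\begin{bmatrix}1&-2\\-2&5\end{bmatrix},\qquad\mathbf H=\begin{bmatrix}2&0\\0&30\end{bmatrix}.$$
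All three have condition number below 34. Here $\operatorname{tr}(\mathbf F\mathbf Z\mathbf G)=-9/40$, and both diagonal blocks have trace $161/40$.

Make four trips, conjugating these matrices by the identity, a quarter turn, $\operatorname{diag}(1,-1)$ and the coordinate swap. The four conjugates of any $2\times2$ matrix sum to twice its trace times $\mathbf I$. The result is an off-diagonal block $\frac9{20}\mathbf I$ and diagonal blocks $\frac{161}{20}\mathbf I$.

After scaling, each block $\mathbf Y'_{ij}\mathbf I$ is therefore produced while adding at most $18|\mathbf Y'_{ij}|\mathbf I$ to its two diagonal blocks. By Eqn. 10, one isotropic observation of each landmark from the anchor supplies the rest of the diagonal.

*Show part (b):* Undo the rescaling and consider $\mathbf Y\otimes\mathbf I_2$, which has $2n$ scalar states. For a YES instance, $\mathbf X^*\otimes\mathbf I_2$ has at most $2n$ links and KLD at most $8\rho^2p\le1$.

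For a NO instance, take a consistent matrix with at most $2gn$ links. Its principal submatrix on one of the two spatial coordinates has at most $gn$ links and is consistent for $\mathbf Y$. The Frobenius bound of Eqn. 9 applies to that submatrix, and Eqn. 6 applies to the full matrix.

Choose $q$ as before. Since $g\le\Gamma\le p$, Eqn. 8 holds for large $t$. The KLD is $\Omega(n/p^{13})$, which exceeds $(2n)^{1-\delta}$.

For the last assertion, take $s=\lceil(\log p_0)^{2/\delta}\rceil$ and $g=(1+\alpha)^s/4$. The reduction is quasi-polynomial. Since $\log n=O(s^{1+\delta/2})$ and $\log g=\Omega(s)$, this $g$ exceeds $2^{(\log 2n)^{1-\delta}}$ for large $t$. ■

**Theorem 2:** Let $\mathbf L$ be an $n\times n$ grounded Laplacian with condition number $\chi$, and let $\ell=\log(2n\chi)$. In expected polynomial time one can compute matrices $\boldsymbol\Theta,\boldsymbol\Psi$ with $n$ rows such that, for some $K=O(\ell^7)$:

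1. $\boldsymbol\Theta\boldsymbol\Psi^T=\mathbf I$;
2. each column $\theta_a$ of $\boldsymbol\Theta$ has at most two non-zeros and satisfies $\theta_a^T\mathbf L^{-1}\theta_a\le1$;
3. each row of $\boldsymbol\Psi$ has at most $K$ non-zeros;
4. $\|\mathbf L^{1/2}\boldsymbol\Psi\|\le K$.

*Proof Outline:* We first expand every coordinate vector using functions that are Lipschitz for effective resistance. These functions may have large energy. We split them into pieces of small energy by removing the sites of a resistance Voronoi diagram one at a time.

*Proof:* Let $V=\{0,\dots,n\}$. For a function $f$ on $V$, put
$$\bar f=(f(x)-f(0))_{x=1}^n,\qquad(\mathcal Lf)(x)=\sum_yc_{xy}(f(x)-f(y)).$$
Its energy is $E(f)=\bar f^T\mathbf L\bar f=\sum_xf(x)(\mathcal Lf)(x)$.

The effective resistance $R(x,y)=(e_x-e_y)^T\mathbf L^{-1}(e_x-e_y)$ is a metric [21]. Its non-zero values differ by a factor of at most $2\chi$. Below, $C$ is a large absolute constant.

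*A Lipschitz expansion:* For a scale $r$, draw independent unit exponential variables $\gamma_v$, $v\in V$. Define
$$\pi^r_v(x)=\big(\gamma_v-R(x,v)/r-\tau(x)\big)_+,$$
where $\tau(x)$ makes the sum over $v$ equal to one. The function $\tau$ is $(1/r)$-Lipschitz, so each $\pi^r_v$ is $(2/r)$-Lipschitz.

If $\pi^r_v(x)>0$, the score $\gamma_v-R(x,v)/r$ is within one of the largest score. Comparing with the score of $x$ gives $R(x,v)\le r(\gamma_v+1)$.

The probability that $i$ scores are within one of the largest is at most $(1-1/e)^{i-1}$. To see this, condition on the $i$th largest score and on which scores exceed it, and use the memoryless property [15].

Use $O(\ell)$ doubling scales. Start below the least distance divided by $C\ell$, and end above the diameter. At the last scale, instead set $\pi^r_0\equiv1$ and all other functions to zero. By a union bound, with probability at least $1/2$ the following holds at every scale and every $x$: at most $C\ell$ sites $v$ have $\pi^r_v(x)>0$, and all lie within $C\ell r$ of $x$. Repeat until it does. At the first scale we then have $\pi^r_x(x)=1$.

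For $b=(r,v,v')$, with $r$ any scale but the last, put $r_b=r$ and
$$f_b=\frac r4\,\pi^r_v\pi^{2r}_{v'},\qquad\phi_b=\frac4r(e_v-e_{v'}).$$
Discard $b$ if either is zero. Summing over $v,v'$ and telescoping over scales gives $\sum_bf_b(x)\phi_b=e_x$ for all $x\in V$. Hence
$$\sum_b\phi_b\bar f_b^T=\mathbf I.\tag{11}$$
Each $f_b$ is $\frac34$-Lipschitz with values in $[0,r_b]$, and $\phi_b^T\mathbf L^{-1}\phi_b=O(\ell/r_b)$. At each vertex at most $K_0=O(\ell^3)$ of the $f_b$ are non-zero.

*A Voronoi identity:* Add the index $b=0$ with $f_0\equiv0$. For a non-empty set of sites $S\subseteq V$, define
$$\Phi_b^S(x)=\min_{v\in S}\big(R(x,v)+f_b(v)\big).$$
Let $\sigma_b^S(x)$ be the minimiser of least index. Since $f_b$ is $\frac34$-Lipschitz, $\sigma_b^S(x)=x$ exactly when $x\in S$. Writing $\sigma=\sigma_b^S(x)$, define
$$\eta_b^S(x,y)=R(y,\sigma)+f_b(\sigma)-\Phi_b^S(y)\ge0 .$$

We have $R(x,v)=\mathcal L^+_{xx}+\mathcal L^+_{vv}-2\mathcal L^+_{xv}$, where $\mathcal L^+$ is the pseudoinverse. Thus $\mathcal LR(\cdot,v)=\omega-2\cdot\mathbf 1_{\{v\}}$ for a function $\omega$ that is independent of $v$ and sums to 2. It follows that
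$$(\mathcal L\Phi_b^S)(x)=\omega(x)-2\cdot\mathbf 1_S(x)+\sum_yc_{xy}\eta_b^S(x,y).\tag{12}$$
Summing over $x$ gives an identity over ordered pairs, whose right side does not depend on $b$:
$$\sum_{x,y}c_{xy}\eta_b^S(x,y)=2|S|-2.\tag{13}$$

*Removing one site:* Put $f_b^S=\Phi_b^S-\Phi_0^S$. It takes values in $[0,r_b]$, equals $f_b$ for $S=V$, and is constant for $|S|=1$. For $|S|\ge2$, $v\in S$ and $b\ne0$, define the piece
$$\psi_{b,v}=f_b^S-f_b^{S-v}.$$

Call $b$ *active* at $x$ if $f_b$ is non-zero at one of the two sites nearest to $x$, with ties broken by index. If $b$ is inactive, then $b$ and $0$ have the same minimiser and minimum at $x$, both for $S$ and for every $S-v$.

Call $v$ *active* at $x$ if $v=\sigma_b^S(x)$ for some $b$, including $b=0$. If $v$ is inactive, removing it changes no minimiser at $x$.

At most $2K_0$ indices and at most $2K_0+1\le3K_0$ sites are active at $x$. The value $\psi_{b,v}(x)$ is zero unless both $b$ and $v$ are active there. An index or site is active on a pair $(x,y)$ if it is active at either end.

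Let $w_{b,v}=\eta_b^S-\eta_0^S-\eta_b^{S-v}+\eta_0^{S-v}$. It vanishes on a pair unless both $b$ and $v$ are active on it. By Eqn. 12, $(\mathcal L\psi_{b,v})(x)=\sum_yc_{xy}w_{b,v}(x,y)$. By Eqn. 13, $\sum_{x,y}c_{xy}w_{b,v}=0$. Since $|\psi_{b,v}(x)|\le r_b$ everywhere,
$$\frac{E(\psi_{b,v})}{r_b}\le2\sum_{x,y}c_{xy}(w_{b,v})_+\le2\sum_{(x,y):\ b,v\text{ active}}c_{xy}\big(\eta_b^S+\eta_0^{S-v}\big).\tag{14}$$

On pairs where $b$ is inactive, $\eta_b^S=\eta_0^S$. On pairs where $v$ is inactive, $\eta_0^{S-v}=\eta_0^S$. Comparing totals by Eqn. 13 gives
$$\sum_{b\text{ active}}c_{xy}\eta_b^S=\sum_{b\text{ active}}c_{xy}\eta_0^S,\qquad\sum_{v\text{ active}}c_{xy}\eta_0^{S-v}\le\sum_{v\text{ active}}c_{xy}\eta_0^S,$$
where each sum is over pairs, for a fixed $b$ or $v$.

A pair has at most $4K_0$ active indices and $6K_0$ active sites. Summing Eqn. 14 therefore gives
$$\sum_{v\in S}\sum_b\frac{E(\psi_{b,v})}{r_b}\le2\,(24K_0^2+24K_0^2)\cdot2|S|=192K_0^2|S|.$$
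So at least half of the sites are *good*, meaning that $E(\psi_{b,v})\le384K_0^2r_b$ for every $b$.

*Assembling the frame:* Start from $S=V$ and remove a uniformly random good site until one site remains. Each $f_b$ is a constant plus the sum of its pieces.

Given the past, the removed site is active at a fixed $x$ with probability at most $6K_0/|S|$. These bounds sum to $O(K_0\ell)$. By the Chernoff bound and a union bound, with probability at least $1/2$ every $x$ meets only $O(K_0\ell)$ such steps. Repeat until this holds. Then $O(K_0^2\ell)=O(\ell^7)$ pieces are non-zero at each vertex.

For each piece $\psi$ of $f_b$, put $\mu=(\phi_b^T\mathbf L^{-1}\phi_b)^{1/2}$. Give $\boldsymbol\Theta$ the column $\phi_b/\mu$ and $\boldsymbol\Psi$ the column $\mu\bar\psi$. Property 1 follows from Eqn. 11, and property 2 is immediate. Row $x$ of $\boldsymbol\Psi$ involves only pieces that are non-zero at $x$ or at $0$, which gives property 3.

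Each scaled piece has energy $O(K_0^2\ell)=O(\ell^7)$, and only $O(\ell^7)$ pieces vary across any edge. Cauchy-Schwarz on each edge gives $|\mathbf L^{1/2}\boldsymbol\Psi a|^2=O(\ell^{14})|a|^2$ for every vector $a$. This is property 4. ■

**Theorem 3:** Let $\mathbf Y$ be given with a $\kappa$-reference $\mathbf L$, and define $\ell$ as in Theorem 2. Let $m\ge n$, $\lambda\ge1$ and $0<\varepsilon\le1$. In expected polynomial time, the algorithm of Section III-C finds $\hat{\mathbf X}\succ0$ with $O(\ell^{42}\kappa^2\lambda m/\varepsilon)$ links such that
$$\mathcal D(\hat{\mathbf X})\le(1+\varepsilon)\mathcal D(\mathbf X^*)$$
for every $\mathbf X^*$ with at most $m$ links and $0\prec\mathbf X^*\preceq\lambda\mathbf Y$.

A scalar multiple of $\hat{\mathbf X}$ is consistent and has KLD at most $(n+1)\mathcal D(\hat{\mathbf X})$. Taking $\lambda=1$ gives the last two rows of the table in Section IV.

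*Proof Outline:* Thresholding captures all of $\mathbf X^*$ except a remainder with small $\ell_1$ norm in the frame. That norm controls the progress of each greedy step.

*Proof:* Write $\mathcal D^*=\mathcal D(\mathbf X^*)$. For $0<x\le\lambda$ we have $x-1-\log x\ge(x-1)^2/(2\lambda)$. Therefore
$$\|\boldsymbol\Sigma^{1/2}(\mathbf Y-\mathbf X^*)\boldsymbol\Sigma^{1/2}\|_F^2\le4\lambda\mathcal D^* .$$

*Bounding the remainder:* Put $\mathbf C=\boldsymbol\Psi^T\mathbf Y\boldsymbol\Psi$ and $\mathbf C^*=\boldsymbol\Psi^T\mathbf X^*\boldsymbol\Psi$. Property 4 and $\mathbf Y\preceq\kappa\mathbf L$ give
$$\zeta:=\|\mathbf C-\mathbf C^*\|_F\le2\kappa K^2\sqrt{\lambda\mathcal D^*}.$$
The matrix $\mathbf X^*$ has at most $3m$ non-zero entries. By property 3, $\mathbf C^*$ has at most $M=3K^2m$.

If $\Omega$ omits any entry, then $\mathbf C^*$ vanishes on at least $M$ members of $\Omega$. So every entry of $\mathbf C$ outside $\Omega$ has magnitude at most $\zeta/\sqrt M$. Summing over the support of $\mathbf C^*$ gives
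$$\sum_{(a,b)\notin\Omega}|\mathbf C^*_{ab}|\le2\sqrt M\,\zeta\le B,\qquad B^2:=48\kappa^2K^6\lambda m\mathcal D^*.\tag{15}$$

*Show that each step makes progress:* Let $\mathbf X$ be the current solution of step 2, and suppose that $\Lambda=\mathcal D(\mathbf X)-\mathcal D^*>0$. The matrix $\mathbf G=\boldsymbol\Sigma-\mathbf X^{-1}$ vanishes on the diagonal and the kept links. Hence $\operatorname{tr}(\mathbf G\mathbf X)=0$, and $\theta_a^T\mathbf G\theta_b=0$ for $(a,b)\in\Omega$.

Property 1 gives $\mathbf X^*=\boldsymbol\Theta\mathbf C^*\boldsymbol\Theta^T$. By convexity and Eqn. 15,
$$2\Lambda\le-\operatorname{tr}(\mathbf G\mathbf X^*)\le B\max_{a,b}|\theta_a^T\mathbf G\theta_b|.$$
In particular $B>0$. By polarisation, some $z=(\theta_a\pm\theta_b)/2$ satisfies $|z^T\mathbf Gz|\ge\Lambda/B$. Also $z^T\boldsymbol\Sigma z\le1$, by property 2 and $\boldsymbol\Sigma\preceq\mathbf L^{-1}$.

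Let $r=z^T\boldsymbol\Sigma z/z^T\mathbf X^{-1}z$. Then $|1/r-1|\ge\Lambda/B$, so
$$|\log r|\ge\log(1+\Lambda/B)\ge\tfrac12\min\{1,\Lambda/B\}.$$
The update $\mathbf X+\beta zz^T$ with $1+\beta z^T\mathbf X^{-1}z=1/r$ is positive definite. By the determinant lemma it lowers $\mathcal D$ by $\frac12(r-1-\log r)$. Since $e^u-1-u\ge\frac13\min\{1,u^2\}$ for all real $u$, each step lowers $\Lambda$ by at least
$$\tfrac1{24}\min\{1,\Lambda/B\}^2 .$$

*Counting the steps:* The first KLD is at most that of $\lambda_{\min}(\mathbf L)\mathbf I$, which is at most $\frac n2\log(\kappa\chi)$. So after $\lceil12n\log(\kappa\chi)\rceil$ steps we have $\Lambda\le B$.

From then on, while $\Lambda$ is positive, each step raises $1/\Lambda$ by at least $1/(24B^2)$. A further $\lceil1152\kappa^2K^6\lambda m/\varepsilon\rceil$ steps give $\Lambda\le\varepsilon\mathcal D^*$. These counts do not depend on $\mathbf X^*$, and the algorithm stops after their sum.

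Step 1 keeps at most $8M$ links and each later step adds at most six, which gives the stated bound. Every step that makes progress adds a new link, so there are at most $n^2$ such steps.

*Restoring consistency:* The output satisfies $\operatorname{tr}(\boldsymbol\Sigma\hat{\mathbf X})=n$. Let $\mu\ge1$ be the largest eigenvalue of $\boldsymbol\Sigma\hat{\mathbf X}$. Then $\hat{\mathbf X}/\mu\preceq\mathbf Y$, and
$$\mathcal D(\hat{\mathbf X}/\mu)=\mathcal D(\hat{\mathbf X})+\frac n2\Big(\log\mu-1+\frac1\mu\Big).$$
For $\mu\ge1$ we have $\log\mu-1+1/\mu\le\mu-1-\log\mu$. By Eqn. 1, the right side is at most $2\mathcal D(\hat{\mathbf X})$. Therefore $\mathcal D(\hat{\mathbf X}/\mu)\le(n+1)\mathcal D(\hat{\mathbf X})$. ■
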